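\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{How Dense Must a Compressive Sensing Network Be?\\ The Link-Hop Tradeoff of Analog Random Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many links a network needs before analog random linear network coding gives it a transfer matrix satisfying the restricted eigenvalue (RE) condition. For $N$ sources, sparsity $k$ and any fixed number $h$ of hops, the answer is $Nk^{1/(2h)}$, up to logarithmic factors. The lower bound holds for every topology and every choice of link gains, as soon as the network compresses by a large enough constant factor. The matching network uses only random signs and delivers $O(k\log N)$ measurements. We also show that random coding is polynomially suboptimal for this task. When $N$ is a large enough power of $k$, designed coefficients need only $O(Nk^{1/4+\eta})$ links with one hop and $O(Nk^{\eta})$ links with two, for any $\eta>0$.
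\end{abstract}

\section{Introduction}

A network whose nodes forward real linear combinations of their inputs applies a matrix to the vector of source values. If this matrix satisfies the restricted eigenvalue (RE) condition, a receiver can recover sparse source vectors from a few noisy outputs. Feizi and M\'edard \cite{fm} build a joint source-channel-network code on this observation. When their sources lack the RE condition, random linear network coding has to supply it. They remark that the network ought to be dense for this to work, and that trees are not dense enough. In their positive example, each of $m$ relays hears a third of the $N$ sources.

How dense must the network really be? The question has two parameters, since a network can trade links for hops. Cut conditions, which govern random coding over finite fields \cite{ho}, do not settle it. One hop with $O(\log N)$ links per source already makes sparse vectors identifiable \cite{berinde}, but the RE condition also asks for stability in the Euclidean norm.

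We show that, with $h$ hops and random coding, the number of links needed per source is $k^{1/(2h)}$ up to logarithmic factors. To our knowledge, no lower bound polynomial in $k$ was known for any $h\geq2$. We then show that the bound is a cost of randomness. For large $k$ and $N$, two hops with designed coefficients need fewer links than any fixed number of hops with random ones.

The exponent has a short explanation. In a compressing network, most of the energy of a typical source reaches nodes that are shared with many other sources. With $\Delta$ links per source, it gets there along about $\Delta^h$ paths. Other sources can cancel it at the shared nodes, using a vector of $l_1$ norm about $\Delta^h$, and the random signs make the side effects small. Such a vector can be replaced by one with about $\Delta^{2h}$ non-zero entries. Hence $k$ cannot be much larger than $\Delta^{2h}$.

Section \ref{sec:back} reviews earlier work. Section \ref{sec:main} gives the model, the network construction and the theorems. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes.

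\section{Compressive Sensing Background}\label{sec:back}

Let $G\in\R^{m\times N}$ have columns $g_1,\dots,g_N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural. A vector is $k$-sparse if it has at most $k$ non-zero entries. Fix $\alpha\geq1$ and put $\cC(S;\alpha)=\{x:\|x_{S^c}\|_1\leq\alpha\|x_S\|_1\}$. Constants may depend on $\alpha$.

\begin{defn}
$G$ satisfies $\mathrm{RE}(k,\gamma)$ if $\|Gx\|^2\geq\gamma\|x\|^2$ for all $x\in\cC(S;\alpha)$ and all $|S|\leq k$. We also set
\[
\lambda_k(G)=\min\{\|Gx\|:\ x \text{ is $k$-sparse},\ \|x\|=1\}.
\]
\end{defn}

We have absorbed the factor $1/\sqrt m$ of \cite{fm} into $G$, so the usual normalization is that columns have norm at most one. Under this normalization and $\mathrm{RE}(k,\gamma)$ with $\alpha=3$, the LASSO recovers a $k$-sparse $x$ from $\sqrt m\,Gx$ plus white Gaussian noise of variance $\sigma^2$ with squared error $O(\sigma^2k\log N/(\gamma^2m))$, with high probability \cite{brt}.

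The closest earlier bounds concern a single sparse matrix, which is a one-hop network. Nelson and Nguyen \cite{nn} show that the stronger restricted isometry property (RIP), with the optimal number of rows, needs $\Omega(k\log(N/k))$ entries per column when $k<N/\mathrm{polylog}\,N$. Huang, Rudelson and Tikhomirov \cite{hrt} and Beretta et al.\ \cite{beretta} study one-sided bounds. They produce small singular values by cancelling one column against a tree of its neighbors. For a sign matrix with $d$ entries per column, normalized to unit columns, such a tree needs on the order of $d^2$ columns \cite[Remark 2.6]{hrt}. Both papers allow arbitrary signs, but need a condition on column overlaps to find the trees. Our converse uses the same cancellation idea. It assumes random signs, and covers several hops with arbitrary overlaps and gains.

For several hops, Nabaee and Labeau \cite{nl} study the RIP of network codes whose transfer matrices have Gaussian entries. Structured matrices with fast multiplication and the optimal number of rows are given in \cite{ar,mrw} for $k$ up to about $\sqrt N$; they use Fourier-type transforms of logarithmic depth. The lower bounds of \cite{fhl} for dimension reduction by circuits with bounded coefficients gain only a logarithmic factor. For the finite field analogue, encoding a good error-correcting code, two hops and $O(N\log^2N)$ links suffice \cite{gal}.

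We use four standard facts.
\begin{itemize}
\item[(F1)] There are absolute constants $C,c>0$ such that, for $m\geq Ck$, a matrix with $m$ rows and independent uniform entries $\pm1/\sqrt m$ multiplies all norms in a fixed $k$-dimensional subspace by factors in $[1/2,3/2]$, except with probability $2e^{-cm}$ \cite{bddw}.
\item[(F2)] A linear combination $Z$ of independent uniform signs satisfies $\Pr(Z^2\geq\E Z^2/2)\geq1/12$. This is the Paley--Zygmund inequality with $\E Z^4\leq3(\E Z^2)^2$.
\item[(F3)] If $\sigma$ is a uniform sign vector and $\cK$ is a closed convex set with $\Pr(\sigma\in\cK)\geq1/2$, then $\Pr(\mathrm{dist}(\sigma,\cK)>t)\leq2e^{-t^2/16}$ \cite{tal}.
\item[(F4)] With $\mathrm{sgn}(0)=1$, any $D\geq n$ linear forms on $\R^n$ take at most $(eD/n)^n$ sign patterns. This is Sauer's lemma for half-spaces \cite{sauer}.
\end{itemize}

\section{Main Results}\label{sec:main}

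We first state a lemma that connects sparse vectors to the RE cone. We then describe the model and give the converse, the matching scheme and the result for designed coefficients.

\subsection{Background Results}

The following lemma is a known consequence of Maurey's sampling argument; see \cite{oliveira,lm}. We include its short proof.

\begin{lem}\label{lem:transfer}
For every $x\in\R^N$,
\[
\lambda_k(G)\|x\|\leq\|Gx\|+k^{-1/2}\sum_j|x_j|\,\|g_j\|.
\]
In particular, if all $\|g_j\|\leq1$ and $\lambda_{k'}(G)\geq\lambda>0$ for some $k'\geq4(1+\alpha)^2k/\lambda^2$, then $G$ satisfies $\mathrm{RE}(k,\lambda^2/4)$.
\end{lem}

Conversely, $\mathrm{RE}(k,\gamma)$ implies $\lambda_k(G)\geq\sqrt\gamma$.

\subsection{The Problem Setup and Notations}

An \emph{$h$-hop network} has layers $V_0,\dots,V_h$ and $L$ links, each joining a node to a node of the next layer. The $N$ sources form $V_0$, and the receiver reads the $m$ outputs in $V_h$. Each link has a real coefficient. A node's signal is the sum of its incoming signals, each multiplied by the coefficient of its link. The transfer matrix $G$ maps source values to outputs. As in the observation model of \cite{fm}, noise is added at the outputs.

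Layering costs only a constant factor. An acyclic network whose paths have at most $h$ links becomes layered, with at most $2hL$ links, after subdividing links and delaying outputs.

\begin{assm}[Random coding]\label{assm:random}
The link coefficients are independent, and each has a distribution symmetric about zero.
\end{assm}

The topology and the distribution on each link can be chosen freely. For example, the designer may optimize all gains and leave only the signs to chance. Fresh signs on the links added by layering change the law of $G$ only by signs of rows.

\subsection{A Converse for Every Topology}

\begin{thm}\label{thm:converse}
For every $h\geq1$ and $\epsilon>0$ there is $c>0$ with the following property. If an $h$-hop network satisfies Assumption \ref{assm:random} and
\[
m\leq cN,\qquad L\leq cNk^{1/(2h)},
\]
then
\[
\E\,\lambda_k(G)\leq\epsilon\,\big(\E\|G\|_F^2/N\big)^{1/2}.
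\]
In particular, if $\E\|G\|_F^2\leq N$, then $\mathrm{RE}(k,\gamma)$ holds with probability at most $\epsilon/\sqrt\gamma$.
\end{thm}

\subsection{A Network Coding Scheme with the Optimal Exponent}

\begin{alg}\label{alg:scheme}
Given integers $p\leq q$ and $Q$, let $n=p^h$ and $D=q^h$.
\begin{itemize}
\item {\bf Step 1 (Clustering):} Split the sources into clusters of size $n$. Complete the last cluster with dummy sources, which are deleted at the end.
\item {\bf Step 2 (Spreading):} Give each cluster its own butterfly, whose layer $a$ is $[q]^a\times[p]^{h-a}$. Nodes of layers $a-1$ and $a$ are linked if they agree outside coordinate $a$. All coefficients are independent and uniform on $\pm1/\sqrt q$. The $D$ nodes of the last layer are called \emph{ports}.
\item {\bf Step 3 (Merging):} The outputs are $[D]\times[Q]$. Port $o$ of cluster $b$ is identified with output $(o,\phi_b(o))$. The maps $\phi_b$ are chosen so that any two clusters share at most $2D/Q$ outputs.
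\item {\bf Step 4 (Decoding):} The receiver runs the LASSO.
\end{itemize}
\end{alg}

We will take $n$, $D$ and $Q$ all equal to $\sqrt k$ up to logarithmic factors. Each source then reaches only about $\sqrt k$ outputs.

\begin{thm}\label{thm:achieve}
For every $h\geq1$ there are $\gamma>0$ and $C$ such that, for all $N\geq3$ and $1\leq k\leq N$, some $h$-hop network satisfying Assumption \ref{assm:random} has
\[
m\leq Ck\log N,\qquad L\leq CNk^{1/(2h)}(\log N)^{4h},
\]
has columns of unit norm, and satisfies $\mathrm{RE}(k,\gamma)$ with probability at least $1-1/N$. Outside two trivial parameter ranges, it is the network of Algorithm \ref{alg:scheme}.
\end{thm}

\subsection{Designed Coefficients}

Assumption \ref{assm:random} cannot be dropped from Theorem \ref{thm:converse}, even for one hop.

\begin{thm}\label{thm:design}
There is an absolute constant $\gamma>0$ such that, for every $\eta>0$, there is $C$ with the following property. For all $k\geq2$ and $N\geq k^C$, there are networks with fixed coefficients and columns of norm at most one that satisfy $\mathrm{RE}(k,\gamma)$ and have
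\begin{itemize}
\item[(a)] one hop, $m\leq N^{1-1/C}$ and $L\leq CNk^{1/4+\eta}$, with all coefficients positive;
\item[(b)] two hops, $m\leq Ck\log N$ and $L\leq CNk^{\eta}$.
\end{itemize}
\end{thm}

\textit{Remarks:}
\begin{itemize}
\item Theorems \ref{thm:converse} and \ref{thm:achieve} match, up to the logarithmic factor, for every output budget between $Ck\log N$ and $cN$. Compressing by a large constant factor therefore costs almost as many links as compressing all the way.
\item The example in \cite{fm} uses on the order of $k\log N$ links per source. Up to logarithms, random coding needs $k^{1/2}$ with one hop, $k^{1/4}$ with two and $k^{1/6}$ with three.
\item The converse is not specific to the LASSO. If any decoder recovers every $k$-sparse $x$ from $Gx+z$ with error at most $K\|z\|$ for every $z$, then $\lambda_k(G)\geq1/K$.
\item The results concern the network matrix itself, which is what the second case of the scheme in \cite{fm} asks to be RE. They do not restrict the first case, where the sparsifying basis supplies the condition.
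\end{itemize}

\section{Proofs}\label{sec:proofs}

Notation introduced in a subsection is local to it.

\subsection{Proof of Lemma \ref{lem:transfer}}

We may assume that $x\neq0$ and that no column vanishes. Let $\Lambda=\sum_j|x_j|\|g_j\|$. Let $X$ equal $\Lambda\,\mathrm{sgn}(x_j)e_j/\|g_j\|$ with probability $|x_j|\|g_j\|/\Lambda$. Then $\E X=x$ and $\|GX\|=\Lambda$. The mean $\hat x$ of $k$ independent copies of $X$ is $k$-sparse, so
\[
\lambda_k(G)^2\|x\|^2\leq\lambda_k(G)^2\,\E\|\hat x\|^2\leq\E\|G\hat x\|^2\leq\|Gx\|^2+\Lambda^2/k.
\]
This proves the first claim. The second follows because $\|x\|_1\leq(1+\alpha)\sqrt k\|x\|$ on each cone.

\subsection{Proof of Theorem \ref{thm:converse}}

{\bf Step 1 (Normalization).} Condition on the magnitudes $a_e$ of the coefficients. By Jensen's inequality, it suffices to prove the theorem for fixed magnitudes and independent uniform signs $\sigma_e$. For a set $F$ of links, put $\chi_F=\prod_{e\in F}\sigma_e$. These variables are orthonormal. We identify a path with its set of links.

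Let $\varphi(u)^2$ be the sum of $\prod_{e\in P}a_e^2$ over all paths $P$ from $u$ to $V_h$, with $\varphi=1$ on $V_h$. For a source $j$ we have $\varphi(j)^2=\E\|g_j\|^2$, and we may assume this is positive. Delete links with $a_e=0$ and nodes with $\varphi=0$. Give the link $e=(u,v)$ the weight
\[
w(e)=a_e^2\varphi(v)^2/\varphi(u)^2.
\]
The weights leaving any non-output node sum to one. Replacing each $a_e$ by $\sqrt{w(e)}$ divides column $j$ by $\varphi(j)$.

At least half of the sources have $\varphi(j)^2\leq2\E\|G\|_F^2/N$, and deleting the other sources cannot decrease $\lambda_k$. After adjusting $c$ and $\epsilon$, it is therefore enough to prove $\E\lambda_k(G)\leq\epsilon$ for the coefficients $\sigma_e\sqrt{w(e)}$. Now $\E\|g_j\|^2=1$ for all $j$, and $L\geq N$. Write $w(F)=\prod_{e\in F}w(e)$.

{\bf Step 2 (Finding the shared nodes).} Fix $M\geq2$ and $\Delta\geq1$. We define loads and classify nodes one layer at a time. Sources have load $\pi=1$. For $v\in V_a$ with $a\geq1$, let
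\[
\pi(v)=\sum_{u\in V_{a-1}\text{ live}}\pi(u)\,w(u,v).
\]
A node $v\in V_a$ is \emph{heavy} if $\pi(v)>M^a$. A node that is not heavy is \emph{lost} if it is an output or has out-degree above $\Delta$, and is \emph{live} otherwise.

A \emph{live path} starts at a source and has only live nodes, except possibly its last. Thus $\pi(v)$ is the total weight of the live paths ending at $v$. Every path from a source to an output has a first node that is not live, so the loads of the heavy and lost nodes sum to $N$. If $H_a$ is the set of heavy nodes in $V_a$ and $H=\bigcup_aH_a$, it follows that
\begin{equation}\label{eq:counts}
|H_a|\leq N/M^a,\qquad|H|\leq N/M.
\end{equation}
There are at most $m+L/\Delta$ lost nodes, and each has load at most $M^h$.

For $v\in H$ define $c_v\in\R^N$, and then a symmetric matrix $K$, by
\[
c_v(j)=\sum_{\text{live }P:\,j\to v}\sqrt{w(P)}\,\chi_P,\qquad K=\sum_{v\in H}\frac{c_vc_v^T}{\pi(v)}.
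\]
Our test vectors are the columns of $I-K$.

Let $T_a$ and $B_a$ be the transfer matrices from $V_0$ to $V_a$ and from $V_a$ to $V_h$, so that $G=B_aT_a$. Sorting paths by their first node that is not live gives
\[
G=G_{\rm lost}+\sum_{a=1}^h\sum_{v\in H_a}B_ae_vc_v^T,\qquad\E\|G_{\rm lost}\|_F^2\leq M^h(m+L/\Delta).
\]
For $v\in H_a$ put $r_v=T_ac_v-\pi(v)e_v$. Then
\begin{equation}\label{eq:decomp}
G(I-K)=G_{\rm lost}-\sum_{a=1}^hB_aW_a,\qquad W_a=\sum_{v\in H_a}\frac{r_vc_v^T}{\pi(v)}.
\end{equation}

{\bf Step 3 (A second moment bound for overlapping paths).} The paths occurring in $W_a$ can share links in arbitrary ways. We handle this by separating the links that cancel from those that do not, in the manner of Haagerup's inequality \cite{haagerup}.

Let $\cA$ be a set of pairs $(P,F)$, where $P$ is a path from $V_0$ to $V_a$ and $F$ is a set of at most $2h$ links. Designate one of the two end layers as the input side. Let $i(P)$ be the end of $P$ on that side, and $o(P)$ the other end. Given real numbers $z(i,F)$, define a random vector $Y$ by
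\[
Y_o=\sum_{(P,F)\in\cA,\ o(P)=o}\sqrt{w(P)}\;z(i(P),F)\,\chi_P\chi_F.
\]
Each pair is determined by the three sets $R=P\cap F$, $U=P\setminus F$ and $F_0=F\setminus P$. Suppose that
\begin{itemize}
\item[(i)] the sum of $w(R)$ over the pairs with any given $(o,U,F_0)$ is at most $\kappa$;
\item[(ii)] the sum of $w(U)$ over the pairs with any given $(i,R,F_0)$ is at most $\kappa'(i)$.
\end{itemize}
Then
\begin{align}
\E\|Y\|^2&\overset{\rm(a)}{\leq}8^h\sum_{o,U,F_0}\Big(\sum_R\sqrt{w(R)w(U)}\,|z(i,F)|\Big)^2\nonumber\\
&\overset{\rm(b)}{\leq}8^h\kappa\sum_{(P,F)\in\cA}w(U)\,z(i(P),F)^2
\ \overset{\rm(c)}{\leq}\ 32^h\kappa\sum_{i,F}\kappa'(i)\,z(i,F)^2.\label{eq:paths}
\end{align}
For (a), note that $\chi_P\chi_F=\chi_{U\cup F_0}$, and that a set of at most $3h$ links splits as $(U,F_0)$ in at most $8^h$ ways. Orthonormality and Cauchy--Schwarz give the bound. Inequality (b) is Cauchy--Schwarz with (i). Inequality (c) uses (ii) and the at most $4^h$ splittings of $F$ as $(R,F_0)$.

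To check (i) and (ii), we use the following rule. Once some links of $P$ are prescribed, the others form maximal runs of consecutive links. Summing the weight over a run whose first node is known gives a factor of at most $1$. Summing over a run that is a live path from an unknown source to a known node $u$ gives a factor of at most $\pi(u)$.

{\bf Step 4 (Bounding $W_a$).} We apply (\ref{eq:paths}) twice.

First fix $v\in H_a$ and take $V_0$ as the input side. Let $z(j,F)=\sqrt{w(F)}$ if $F$ is a live path from $j$ to $v$, and $z(j,F)=0$ otherwise. Let $\cA$ consist of the pairs in which $F$ is a live path from $i(P)$ to $v$ and $P\neq F$. The omitted pairs $P=F$ contribute exactly $\pi(v)e_v$ to $T_ac_v$, so $Y=r_v$.

In (ii) every run has a known first node, so $\kappa'=1$. In (i) the only possible exception is a run of $R$ that begins in $V_0$. Since $U\neq\emptyset$, this run ends at the tail of the first link of $U$. That node lies on $F$ before layer $a$, so it is live and has load at most $M^{a-1}$. The run is part of $F$, so it is a live path. Hence we can take $\kappa=M^{a-1}$, and
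\begin{equation}\label{eq:rv}
\E\|r_v\|^2\leq32^hM^{a-1}\pi(v).
\end{equation}

Next fix $u\in V_a$ and take $V_a$ as the input side. Let $\cA$ consist of all pairs in which $P$ is a live path ending in $H_a$. Let $z(v,F)$ be the coefficient of $\chi_F$ in $r_v(u)/\pi(v)$, which is a polynomial of degree at most $2h$ in the signs. Then $Y$ is row $u$ of $W_a$.

In (i) the source is now known, so $\kappa=1$. In (ii) a run beginning in $V_0$ ends either at $v$ or at a live node of load at most $M^{a-1}<\pi(v)$. Hence we can take $\kappa'(v)=\pi(v)$. Summing (\ref{eq:paths}) over $u$, and using (\ref{eq:rv}) and (\ref{eq:counts}), we get
\[
\E\|W_a\|_F^2\leq32^h\sum_{v\in H_a}\frac{\E\|r_v\|^2}{\pi(v)}\leq32^{2h}N/M.
\]

The matrix $B_a$ is independent of $W_a$, and orthonormality gives $\E B_a^TB_a=I$. So (\ref{eq:decomp}) yields
\begin{equation}\label{eq:small}
\Big(\frac1N\E\|G(I-K)\|_F^2\Big)^{1/2}\leq\Big(\frac{M^h(m+L/\Delta)}{N}\Big)^{1/2}+\frac{h\,32^h}{\sqrt M}.
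\end{equation}

{\bf Step 5 (Passing to sparse vectors).} Let $\Pi$ be the orthogonal projection onto $\ker K$. Since $\Pi(I-K)=\Pi$ and $K$ has rank at most $|H|$,
\begin{equation}\label{eq:big}
\sum_i\|(I-K)e_i\|\geq\sum_i\|\Pi e_i\|\geq\sum_i\|\Pi e_i\|^2\geq N-|H|\geq N/2.
\end{equation}
Let $\bar K$ be the matrix $K$ with all signs set to $+1$. It is deterministic, and $|K_{ji}|\leq\bar K_{ji}$. By Cauchy--Schwarz,
\[
\sum_{i,j}\bar K_{ji}=\sum_{v\in H}\frac1{\pi(v)}\Big(\sum_{\text{live }P\text{ to }v}\sqrt{w(P)}\Big)^2\leq\#\{\text{live paths ending in }H\}\leq hN\Delta^h.
\]
Apply Lemma \ref{lem:transfer} to each column of $I-K$, average over the columns and take expectations. Using (\ref{eq:small}), (\ref{eq:big}) and $\E\|g_j\|\leq1$, we obtain
\[
\frac12\E\lambda_k(G)\leq\Big(\frac{M^h(m+L/\Delta)}{N}\Big)^{1/2}+\frac{h\,32^h}{\sqrt M}+\frac{(h+1)\Delta^h}{\sqrt k}.
\]
Take $c\leq1$ and $\Delta=\sqrt c\,k^{1/(2h)}$. Then $\Delta\geq1$, because $N\leq L\leq cNk^{1/(2h)}$. The right side is at most
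\[
(2M^h\sqrt c)^{1/2}+h\,32^hM^{-1/2}+(h+1)c^{h/2}.
\]
Choosing $M$ large and then $c$ small makes this at most $\epsilon/2$, which proves the theorem.

\subsection{Proof of Theorem \ref{thm:achieve}}

By Lemma \ref{lem:transfer}, it suffices to obtain $\lambda_k(G)\geq\lambda$ for every $k\geq1$, with $\lambda>0$ depending only on $h$.

{\bf Step 1 (Parameters).} Let $C_1$ and $C_2$ be large constants depending on $h$, and set
\[
m_0=\lceil C_1k\log N\rceil,\quad\rho=\lceil C_2\log^2N\rceil,\quad p=\lceil m_0^{1/(2h)}\rceil,\quad q=\rho p.
\]
Then $\sqrt{m_0}\leq n\leq2^h\sqrt{m_0}$ and $D=\rho^hn$.

Two ranges are trivial. If $m_0>N$, use $N$ disjoint paths with coefficients $\pm1$. If $D>m_0$, then $m_0\leq(2\rho)^{2h}$. In that case use disjoint paths for $h-1$ hops, followed by a complete bipartite graph with $m_0$ outputs and coefficients $\pm1/\sqrt{m_0}$. Fact (F1) and a union bound over supports give the result.

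Now assume $D\leq m_0\leq N$ and put $Q=\lceil m_0/D\rceil$. Then
\[
m=DQ\in[m_0,2m_0],\qquad Q\leq2n/\rho,\qquad D/Q\geq\rho^2/2.
\]
For uniformly random maps $\phi_b$, two clusters share more than $t=2D/Q$ outputs with probability at most $e^{-D/(3Q)}$, by the Chernoff bound. So the maps required by Algorithm \ref{alg:scheme} exist, and we fix them.

Each butterfly has at most $hDp$ links. Hence $L=O(N\rho^hp)$, which is within the stated bound. Let $A_b\in\R^{D\times n}$ be the transfer matrix of butterfly $b$, with rows indexed by the set $\Gamma_b$ of its outputs. A source has exactly one path to each port of its cluster. So the entries of $A_b$ are $\pm D^{-1/2}$, and the columns of $G$ have unit norm.

{\bf Step 2 (Each butterfly spreads every input).} Each hop of a butterfly is block diagonal, with $q\times p$ random sign blocks $X$. By (F1), $\|X\|\leq2$ except with probability $2e^{-cq}$. For a fixed unit vector $u$, (F2) and Hoeffding's inequality give $\|Xu\|_1\geq\sqrt q/34$ except with probability $e^{-q/288}$. A $(1/150)$-net of size $301^p$ then gives $\|Xu\|_1\geq\sqrt q\|u\|/70$ for all $u$. There are at most $hN^2$ blocks. For large $C_2$, all of them have both properties with probability at least $1-1/(3N)$.

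On this event, with $\kappa=70^{-h}$,
\begin{equation}\label{eq:spread}
\|A_b\|\leq2^h,\qquad\|A_bu\|_1\geq\kappa\sqrt D\,\|u\|\quad\text{for all }u.
\end{equation}
The second bound follows by induction on $h$, as in \cite{is}. Let $z(o,\iota)$, with $o\in[q]$ and $\iota\in[p]^{h-1}$, be the signal after one hop. The remaining hops apply a separate butterfly to each $z(o,\cdot)$, and Minkowski's inequality gives
\[
\sum_o\|z(o,\cdot)\|\geq\Big(\sum_\iota\|z(\cdot,\iota)\|_1^2\Big)^{1/2}\geq\sqrt q\,\|u\|/70.
\]

Put $\nu=(\kappa/2^{h+1})^2$. By (\ref{eq:spread}), any set of at most $\nu D$ coordinates of $A_bu$ has $l_1$ norm at most $\kappa\sqrt D\|u\|/2$. Therefore:
\begin{itemize}
\item[(S1)] after removing at most $\nu D$ coordinates, $A_bu$ still has $l_1$ norm at least $\kappa\sqrt D\|u\|/2$;
\item[(S2)] at least $\nu D$ coordinates of $A_bu$ have magnitude at least $\kappa\|u\|/(2\sqrt D)$.
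\end{itemize}

Multiply all links entering port $r$ of cluster $b$ by a fresh uniform sign $\sigma_{b,r}$. This does not change the law of the network. From now on we fix matrices $A_b$ satisfying (\ref{eq:spread}), and only these port signs are random. If $x_b$ is the part of $x$ in cluster $b$, then
\[
(Gx)_r=\sum_{b:\,r\in\Gamma_b}\sigma_{b,r}(A_bx_b)_r.
\]

For a $k$-sparse unit vector $x$, rank the clusters by decreasing $\|x_b\|$. The first $s=\lfloor\nu Q/2\rfloor$ clusters (or all, if there are fewer) form the \emph{head}, and the others form the \emph{tail}. Write $x=x_{\rm head}+x_{\rm tail}$. Each tail cluster has $\|x_b\|^2\leq2/(\nu Q)$. We treat spread and concentrated vectors separately, as is usual for smallest singular values (see, e.g., \cite{beretta}). The threshold $\delta\in(0,1/2]$ is chosen in Step 4 and does not depend on $C_1$.

{\bf Step 3 (Vectors with $\|x_{\rm tail}\|\geq\delta$).} Fix such an $x$. Let $\omega_r$ be the sum of $\kappa^2\|x_b\|^2/(4D)$ over the tail clusters $b$ for which $r$ is one of the large coordinates of $A_bx_b$ in (S2). Then $\E(Gx)_r^2\geq\omega_r$ and $\sum_r\omega_r\geq\mu$, where $\mu=\nu\kappa^2\delta^2/4$. Also,
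\[
\sum_r\omega_r^2\leq\frac1{D^2}\sum_{b,b'\text{ tail}}\|x_b\|^2\|x_{b'}\|^2|\Gamma_b\cap\Gamma_{b'}|\leq\frac t{D^2}+\frac2{\nu QD}\leq\frac4{\nu m}.
\]
The events $(Gx)_r^2\geq\omega_r/2$ are independent, and each has probability at least $1/12$ by (F2). Apply Hoeffding's inequality to their indicators, weighted by $\omega_r$. It gives $\|Gx\|^2\geq\mu/48$ except with probability $\exp(-\nu\mu^2m/1152)$.

The set of vectors under consideration contains a net of radius $\frac12\sqrt{\mu/(48N)}$ and size $\exp(O(k\log N))$, where the implied constant depends only on $\mu$. Moreover $\|G\|\leq\|G\|_F=\sqrt N$. So for large $C_1$, with probability at least $1-1/(3N)$, all these vectors satisfy $\|Gx\|\geq\frac12\sqrt{\mu/48}$.

{\bf Step 4 (Vectors with $\|x_{\rm tail}\|<\delta$).} We construct a short vector $y$ that correlates with $Gx$. An output of a head cluster is \emph{private} if no other head cluster uses it. Each head cluster has at most $st\leq\nu D$ outputs that are not private.

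Let level $\ell$ consist of the head clusters with rank in $[2^\ell,2^{\ell+1})$. There are $J\leq1+\log_2N\leq3\log N$ levels, numbered from $0$. Let $\beta_\ell\in[0,1]$ be the norm $\|x_b\|$ of the cluster of rank $2^\ell$, rounded up to a multiple of $1/D$. Before rounding, $\sum_\ell2^\ell\beta_\ell^2\leq2$ by monotonicity. After rounding,
\begin{equation}\label{eq:beta}
\sum_\ell2^\ell\beta_\ell^2\leq4+4s/D^2\leq5.
\end{equation}
If $r$ is a private output of a cluster $b$ of level $\ell$, set
\[
y_\ell(r)=\beta_\ell D^{-1/2}\sigma_{b,r}\,\mathrm{sgn}(A_bx_b)_r.
\]
Set $y_\ell(r)=0$ elsewhere, and let $y=\sum_\ell y_\ell$. By (\ref{eq:beta}) and (S1),
\[
\|y\|\leq\sqrt5,\qquad\langle y,Gx_{\rm head}\rangle\geq\frac\kappa2\|x_{\rm head}\|^2\geq\frac{3\kappa}8.
\]

Step 5 shows that the following holds with probability at least $1-1/(3N)$, for all such $x$ at once. The restriction of $G^Ty$ to the tail sources can be written as
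\begin{equation}\label{eq:split}
f+f',\qquad\|f\|_\infty\leq9/\sqrt k,\qquad\|f'\|\leq41\cdot2^h.
\end{equation}
Since $x_{\rm tail}$ is $k$-sparse, this gives $|\langle y,Gx_{\rm tail}\rangle|\leq(9+41\cdot2^h)\delta$. Choose $\delta$ so that this equals $\kappa/8$. Then $\|Gx\|\geq\kappa/(4\sqrt5)$. Together with Steps 2 and 3, this proves the theorem.

{\bf Step 5 (Proof of (\ref{eq:split})).} Bounding each level separately would cost a factor $J$ in the number of outputs. We avoid this by carrying one convex potential through all levels.

We first count the possible vectors. Put $\Lambda=D/\sqrt\rho$, so that $\Lambda\geq\sqrt D\geq\sqrt{C_2}\log N$. Since $s\leq n/\rho$, there are at most $N^s\leq e^\Lambda$ ordered heads. Fix one with a non-empty tail, and condition on the port signs of its clusters. There are $D+1\leq e^\Lambda$ values of $\beta_\ell$. By (F4), each cluster has at most $(eD/n)^n\leq e^{2\Lambda}$ sign patterns; here we use $1+\log\xi\leq2\sqrt\xi$ and $D/n\geq\rho$. Including the choice of head, the number of sequences $(y_0,\dots,y_\ell)$ is at most
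\begin{equation}\label{eq:entropy}
\exp\big((\ell+2+2^{\ell+2})\Lambda\big)\leq\exp(6\cdot2^\ell\Lambda).
\end{equation}

Let $\sigma^\ell$ be the vector of signs of those tail ports that lie on private outputs of level $\ell$. The vectors $\sigma^0,\sigma^1,\dots$ are independent. For a fixed candidate $y_\ell$, the tail part of $G^Ty_\ell$ is $S_\ell\sigma^\ell$. The entry of $S_\ell$ for a source $j$ and a port $r$ of the same cluster $b$ is $A_b(r,j)y_\ell(r)$, and all other entries vanish. Thus $S_\ell$ is block diagonal over clusters, and
\[
\|S_\ell\|\leq2^h\beta_\ell/\sqrt D.
\]
A tail cluster meets level $\ell$ in at most $2^\ell t$ outputs. So each row of $S_\ell$ has squared norm at most $2^\ell t\beta_\ell^2/D^2=2^{\ell+1}\beta_\ell^2/m$.

Let $\theta=\sqrt{m\log N}$ and $\Phi(f)=\sum_{j\text{ tail}}\cosh(\theta f_j)$. For every fixed $f$, symmetry of the signs and $\cosh u\leq e^{u^2/2}$ give
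\[
\E\,\Phi(f+S_\ell\sigma^\ell)\leq N^{2^\ell\beta_\ell^2}\,\Phi(f).
\]
For each candidate sequence we define $f_\ell$ recursively, starting from $f_{-1}=0$. Let
\[
\cK_\ell=\{\zeta:\Phi(f_{\ell-1}+S_\ell\zeta)\leq2N^{2^\ell\beta_\ell^2}\Phi(f_{\ell-1})\}.
\]
Let $\zeta^\ell$ be the point of this closed convex set nearest to $\sigma^\ell$, and put $f_\ell=f_{\ell-1}+S_\ell\zeta^\ell$.

The set $\cK_\ell$ depends only on $(y_0,\dots,y_\ell)$ and $\sigma^0,\dots,\sigma^{\ell-1}$. Given these, Markov's inequality shows that it contains $\sigma^\ell$ with probability at least $1/2$. By (F3),
\[
\|\sigma^\ell-\zeta^\ell\|^2\leq112\cdot2^\ell\Lambda
\]
except with probability $2\exp(-7\cdot2^\ell\Lambda)$. By (\ref{eq:entropy}), this bound holds for all heads, levels and sequences except with probability $\sum_\ell2\exp(-2^\ell\Lambda)\leq1/(3N)$.

On that event take $f=f_{J-1}$ and $f'=\sum_\ell S_\ell(\sigma^\ell-\zeta^\ell)$. By Cauchy--Schwarz, (\ref{eq:beta}) and $J\leq3\sqrt\rho$,
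\[
\|f'\|\leq2^h\Big(\frac{112}{\sqrt\rho}\Big)^{1/2}\sum_\ell2^{\ell/2}\beta_\ell\leq2^h\Big(\frac{560J}{\sqrt\rho}\Big)^{1/2}\leq41\cdot2^h.
\]
Finally, $\Phi(f)\leq2^JN^5\Phi(0)\leq2N^7$. Hence $\theta\|f\|_\infty\leq\log(4N^7)\leq9\log N$, and $m\geq k\log N$ gives $\|f\|_\infty\leq9/\sqrt k$. This proves (\ref{eq:split}).

\subsection{Proof of Theorem \ref{thm:design}}

By Lemma \ref{lem:transfer}, it suffices to bound $\lambda_k$ below by an absolute constant. We use the fact that the lattice of subspaces of a finite vector space has a M\"obius function nearly quadratic in its size. The same fact gives lower bounds for inclusion-exclusion formulas in \cite{goaoc}.

Fix an integer $d\geq\max(3,1/\eta)$. Let $q$ be the least prime with $q^{d(d-1)}\geq64dk$, so that $q=O(k^{1/(d(d-1))})$. The number of $j$-dimensional subspaces of $\mathbb F_q^n$ lies between $q^{j(n-j)}$ and $4q^{j(n-j)}$. Let $n$ be least such that $\mathbb F_q^n$ has at least $N$ subspaces of dimension $d$. Then $q^{d(n-1-d)}<N\leq q^{dn}$, and $n\geq6d^3$ if $C$ is large.

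{\bf Step 1 (Columns and dual vectors).} Let $\mu_j=(-1)^jq^{j(j-1)/2}$. The M\"obius identity for subspaces states that $\sum_{U\subseteq X}\mu_{\dim U}=0$ for every non-zero subspace $X$ \cite[Sec.~3.10]{stanley}. Let $\mathcal U$ be the set of subspaces $U$ with $0<\dim U<d$. Put
\[
w(U)=-\frac{\mu_{\dim U}}{1+\mu_d},\qquad\tau=\frac1{|1+\mu_d|}\leq2q^{-d(d-1)/2}\leq\frac1{4\sqrt{dk}}.
\]
For a $d$-dimensional subspace $V$, let $Z$ be the sum of $|w(U)|$ over the $U\in\mathcal U$ contained in $V$. It does not depend on $V$. Summing by codimension $i$ gives $Z\leq8\sum_{i\geq1}q^{-i(i-1)/2}\leq16$.

Define $g_V,y_V\in\R^{\mathcal U}$, supported on the subspaces of $V$, by
\[
g_V(U)=\sqrt{|w(U)|/Z},\qquad y_V(U)=\mathrm{sgn}(w(U))\sqrt{Z|w(U)|}.
\]
Then $\|g_V\|=1$ and $\|y_V\|=Z$. The inner product $\langle y_V,g_{V'}\rangle$ is the sum of $w(U)$ over the $U\in\mathcal U$ contained in $V\cap V'$. By the M\"obius identity,
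\begin{equation}\label{eq:mobius}
\langle y_V,g_{V'}\rangle=\begin{cases}1&\text{if }V=V',\\0&\text{if }V\cap V'=0,\\\pm\tau&\text{otherwise.}\end{cases}
\end{equation}

{\bf Step 2 (Assigning subspaces to sources).} Take $J=8d$ independent uniformly random injections $i\mapsto V_i^a$, $a\in[J]$, from the sources to the $d$-dimensional subspaces. Consider an ordered list of at most $k$ distinct sources. Call $i$ \emph{bad in copy $a$} if $V_i^a$ has non-zero intersection with a sum of at most $d$ earlier subspaces of that copy. Otherwise call it \emph{good}.

There are at most $k^d$ maximal such sums, and each contains at most $q^{d^2}$ lines. A fixed line lies in a uniform $d$-dimensional subspace with probability at most $q^{d-n}$. Sampling without replacement at most doubles this. Since $k\leq q^{d^2}$, the probability of being bad, given the earlier choices, is at most
\[
2k^dq^{d^2+d-n}\leq q^{-n/2}.
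\]
So the probability that some list of length $j$ has at least $4dj$ bad pairs $(i,a)$ is at most
\[
N^j\,2^{Jj}\,q^{-2dnj}\leq(2^{8d}q^{-dn})^j.
\]
These bounds sum to less than one. We can therefore fix the injections so that every list of $j\leq k$ sources has at most $Jj/2$ bad pairs.

{\bf Step 3 (One hop).} Let $G^a$ have columns $g_{V_i^a}$. Let $G_0$ be obtained by stacking $G^1,\dots,G^J$ and dividing by $\sqrt J$. Its columns have unit norm.

Given a $k$-sparse unit vector $x$, list its support by decreasing $|x_i|$. Let $E_a$ be the sum of $x_i^2$ over the sources that are good in copy $a$. Step 2 applies to every prefix of the list, so summation by parts gives $\frac1J\sum_aE_a\geq1/2$.

Fix a copy $a$. Any $d+1$ or fewer of its good subspaces form a direct sum. In particular they intersect pairwise in zero, and a $d$-dimensional subspace has non-zero intersection with at most $d$ of them. Put $y=\sum_{i\text{ good}}x_iy_{V_i^a}$. The summands have disjoint supports, so $\|y\|\leq16$. By (\ref{eq:mobius}), $\langle y,g_{V_j^a}\rangle$ equals $x_j$ for good $j$, and has magnitude at most $\tau\sqrt d$ for all other $j$. Therefore
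\[
16\|G^ax\|\geq\langle y,G^ax\rangle\geq E_a-\tau\sqrt{dk}\geq E_a-\tfrac14.
\]
Averaging over $a$ gives $\lambda_k(G_0)\geq1/64$.

Each column of $G_0$ has at most $4dJq^{d^2/4}=O(k^{1/4+\eta})$ non-zero entries, all positive. The number of rows satisfies
\[
m'\leq4dJq^{(d-1)(n-d+1)}\leq32d^2Nq^{-(n-3d+1)}\leq32d^2N^{1-1/(2d)}.
\]
This proves (a).

{\bf Step 4 (Two hops).} Introduce a relay $(a,H)$ for each copy $a$ and each $(d-1)$-dimensional subspace $H$. There are at most $m'$ relays. Link source $i$, with coefficient one, to every $(a,H)$ with $H\subset V_i^a$, and call the resulting matrix $A$. This uses at most $2Jq^{d-1}=O(k^{1/d})$ links per source.

For $U\in\mathcal U$ contained in $V$, both $g_V(U)$ and the number of hyperplanes of $V$ containing $U$ depend only on $\dim U$. Let $B$ have the ratio of these two numbers, divided by $\sqrt J$, in each position $((a,U),(a,H))$ with $U\subseteq H$, and zero elsewhere. Then $G_0=BA$.

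The images under $G_0$ of the $k$-sparse vectors lie in at most $N^k$ subspaces of dimension at most $k$. By (F1), some matrix $X$ with $m=O(k\log N)$ rows multiplies all their norms by factors in $[1/2,3/2]$. Use $\frac23XB$ as the second hop. The transfer matrix $\frac23XG_0$ has columns of norm at most one and $\lambda_k\geq1/192$. The second hop has at most $mm'$ links, which is at most $N$ when $C$ is large. This proves (b).

\section{Conclusions}\label{sec:conc}

We quantified the density that a network needs in order to act as a compressive sensing matrix. For every fixed number $h$ of hops:
\begin{itemize}
\item (1) random linear network coding needs $\Omega(Nk^{1/(2h)})$ links to compress by a large constant factor under the RE condition, whatever the topology and gains;
\item (2) butterflies with small overlaps attain this bound up to logarithmic factors, with $O(k\log N)$ outputs;
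\item (3) designed coefficients do polynomially better when $N$ is a large enough power of $k$.
\end{itemize}
We have not determined the exact logarithmic factors, the behavior when $h$ grows with $k$, or the optimal number of links for designed coefficients.

\begin{thebibliography}{99}
\bibitem{fm} S. Feizi and M. M\'edard, ``A power efficient sensing/communication scheme: Joint source-channel-network coding by using compressive sensing,'' arXiv:1110.0428, 2011.
\bibitem{ho} T. Ho, M. M\'edard, R. Koetter, D. Karger, M. Effros, J. Shi and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{berinde} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' \emph{Allerton}, 2008.
\bibitem{brt} P. Bickel, Y. Ritov and A. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, 2009.
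\bibitem{nn} J. Nelson and H. L. Nguyen, ``Sparsity lower bounds for dimensionality reducing maps,'' arXiv:1211.0995, 2012.
\bibitem{hrt} H. Huang, M. Rudelson and K. Tikhomirov, ``Well-invertible column subsets of sparse matrices are rare,'' arXiv:2607.05384, 2026.
\bibitem{beretta} L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin and D. P. Woodruff, ``Optimal injectivity of the SparseStack,'' arXiv:2611.12867, 2026.
\bibitem{nl} M. Nabaee and F. Labeau, ``Restricted isometry property in quantized network coding of sparse messages,'' arXiv:1203.1892, 2012.
\bibitem{ar} N. Ailon and H. Rauhut, ``Fast and RIP-optimal transforms,'' arXiv:1301.0878, 2013.
\bibitem{mrw} S. Mendelson, H. Rauhut and R. Ward, ``Improved bounds for sparse recovery from subsampled random convolutions,'' arXiv:1610.04983, 2016.
\bibitem{fhl} O. N. Fandina, M. M. H{\o}gsgaard and K. G. Larsen, ``Barriers for faster dimensionality reduction,'' arXiv:2207.03304, 2022.
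\bibitem{gal} A. G\'al, K. A. Hansen, M. Kouck\'y, P. Pudl\'ak and E. Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{bddw} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, 2008.
\bibitem{tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, 1995.
\bibitem{sauer} N. Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, 1972.
\bibitem{oliveira} R. I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, 2016.
\bibitem{lm} G. Lecu\'e and S. Mendelson, ``Sparse recovery under weak moment assumptions,'' \emph{J. Eur. Math. Soc.}, 2017.
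\bibitem{haagerup} U. Haagerup, ``An example of a non nuclear $C^*$-algebra, which has the metric approximation property,'' \emph{Invent. Math.}, 1979.
\bibitem{is} P. Indyk and S. Szarek, ``Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction,'' \emph{APPROX-RANDOM}, 2010.
\bibitem{goaoc} X. Goaoc, J. Matou\v{s}ek, P. Pat\'ak, Z. Safernov\'a and M. Tancer, ``Simplifying inclusion-exclusion formulas,'' \emph{Combin. Probab. Comput.}, 2015.
\bibitem{stanley} R. P. Stanley, \emph{Enumerative Combinatorics}, vol.~1, 2nd ed., Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
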